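# How Much Can Nonlinear Preferences Speed Up Submodular Minimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing a $[0,1]$-valued submodular function on $n$ elements with $T$ noisy comparisons, each changing at most one element. Linear and sigmoid transfer functions give minimax error $n^{3/2}/\sqrt T$, and flat ones are slower. We determine how much faster a transfer function can be. Up to logarithmic factors, the best possible error is $\sqrt{n/T}$, and one fixed transfer function attains it for all $n$ and $T$. Thus $\widetilde O(n/\epsilon^2)$ one-bit local responses suffice for error $\epsilon$, compared with $\Theta(n^3/\epsilon^2)$ under a sigmoid. A transfer function attains this rate exactly when it obeys Weber's law up to logarithms. Power laws with exponent $0<q<1$ have minimax error $\widetilde\Theta(n^{1/2+q}/\sqrt T)$. For an arbitrary transfer function, a relative modulus of continuity of the inverse determines the worst error on at most $n$ elements with a given budget per element. The main tool is an envelope of polylogarithmic total mass that bounds the marginals of a randomly perturbed chain and can be learned from local comparisons.

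## 1 Introduction

In dueling submodular minimization, an algorithm names two sets and receives a random sign. The mean of the sign is a transfer function $\rho$ of the difference between their values. A query is *1-local* if the sets differ in at most one element. For such queries the optimal error is $n^{3/2}/\sqrt T$ when $\rho$ is linear (Sho & Ito, 2026) or a sigmoid (Anonymous, 2026). The latter paper also quantifies how flatness of $\rho$ makes the problem harder.

Its joint rates in $n$ and $T$ exclude transfer functions that are infinitely steep at ties, such as $\frac12\operatorname{sgn}(t)\sqrt{|t|}$. Steepness need not help. Noiseless comparisons are the steepest of all, yet they reveal only the signs of marginals, and these do not determine the minimizer. The sizes of marginals are visible only through the noise. Which transfer function makes minimization fastest, and how fast is it?

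**The fastest transfer function.** Every transfer function has minimax error $\Omega(\min\{1,\sqrt{n/T}\})$, even one tailored to $n$ and $T$. The fixed function

$$\rho_{\log}(t)=\frac{\operatorname{sgn}(t)}{\log(e^2/|t|)},\qquad \rho_{\log}(0)=0, \tag{1}$$

attains this bound up to logarithms (Theorem 7). It saves a factor of nearly $n^2$ in comparisons over a sigmoid. Tuning the strength of the sigmoid saves only logarithms (Proposition 9).

**A joint minimax rate.** Let $\Gamma(t)=[\rho(t)-\rho(-t)]/2$. We define the *Weber modulus*

$$W_n(s)=\max\left\{\frac{b-a}{\max\{b,1/n\}}:\ 0\le a\le b\le1,\ \Gamma(b)-\Gamma(a)\le s\right\}. \tag{2}$$

It measures how large a *relative* change in a value gap can hide behind a signal change of $s$. For every $\rho$, with no smoothness or shape condition, we attain error $\widetilde O(W_n(\sqrt{n/T}))$ (Theorem 1). This is optimal up to logarithms whenever shrinking two gaps by a common factor does not make them much easier to distinguish (Theorem 5). Table 1 lists the consequences.

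| Transfer function | Previous upper bound | Minimax error |
|---|---|---|
| Linear, or a fixed sigmoid | $O(n^{3/2}T^{-1/2})$ | $\Theta(n^{3/2}T^{-1/2})$ |
| Best sigmoid for $(n,T)$ | $O(n^{3/2}T^{-1/2})$ | $\widetilde\Theta(n^{3/2}T^{-1/2})$ |
| $\frac12\operatorname{sgn}(t)\lvert t\rvert^q$, $0<q<1$ | $O_q(n^{3/2}T^{-1/2})$ | $\widetilde\Theta_q(n^{1/2+q}T^{-1/2})$ |
| $\rho_{\log}$ | $O(n^{3/2}T^{-1/2})$ | $\widetilde\Theta(n^{1/2}T^{-1/2})$ |
| Best $\rho$ for $(n,T)$ | $O(n^{3/2}T^{-1/2})$ | $\widetilde\Theta(n^{1/2}T^{-1/2})$ |

Table 1: Rates for $n\ge2$, truncated at one. The first row is due to Sho & Ito (2026) and Anonymous (2026). The previous bounds in the third and fourth rows follow from the unbiased reduction in the latter paper. The last four minimax rates are proved here.

**Arbitrary transfer functions.** With $k$ comparisons per element, the worst minimax error over ground sets of size at most $n$ is $\widetilde\Theta_\rho(W_n(k^{-1/2}))$ for every $\rho$ (Theorem 6). This gives a necessary and sufficient condition for each rate between $\sqrt{n/T}$ and $n^{3/2}/\sqrt T$ (Theorem 8). At the fastest rate, the condition is that a given relative change in the gap be detectable at every scale. This is Weber's law (Fechner, 1860), with the value gap as the stimulus.

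**Proof strategy.** The usual subgradient method reads $n$ marginals in each of $n/\epsilon^2$ steps, so its query count is quadratic in $n$ even with exact marginals. We can afford only polylogarithmically many per step. We must therefore predict which marginals are large without reading them.

We perturb the chain at random and compare it with a few *pilot* chains whose level sets are sparser or denser. By diminishing returns, the pilots bound its marginals with high probability. These bounds have small total mass and serve as sampling probabilities. We evaluate gradients at the running average of the iterates, which moves so slowly that the pilots rarely need replacing. The lower bounds use direct sums of two-element instances.

### 1.1 Related Work

**Optimization from comparisons.** The model is due to Sho & Ito (2026), and the closest work is Anonymous (2026). We use the latter's symmetrization, its restart method for enforcing a budget, and its two-element hard instance. Its fixed-dimension theorem already shows that the exponent of $T$ cannot beat $1/2$ when $n\ge2$. Our subject is the exponent of $n$. In smooth convex optimization, the behavior of the transfer function at ties governs the exponent of $T$ (Jamieson et al., 2012; Saha et al., 2025). Fox & Woodruff (2026) minimize symmetric submodular functions exactly with $O(n^3)$ noiseless comparisons, which need not be local.

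**Submodular minimization.** Sampling coordinates of a greedy subgradient in proportion to their size goes back to Chakrabarty et al. (2017). It rests on an $\ell_1$ bound for these subgradients (see Hazan & Kale, 2012). Axelrod et al. (2020) reach error $\epsilon$ with $\widetilde O(n/\epsilon^2)$ exact value queries. Both samplers find large marginals by evaluating differences between distant sets of a chain, which a 1-local query cannot do. We obtain the same query count from single noisy bits about single marginals. We know of no earlier nearly linear bound for 1-local queries, even when they return exact marginals.

**Stochastic optimization and sampling.** We use randomized smoothing (Duchi et al., 2012) and randomized multilevel estimation (Rhee & Glynn, 2015; Blanchet & Glynn, 2015). Anonymous (2026) applies multilevel estimation to marginals. Querying at the running average is due to Nesterov & Shikhman (2015) and Cutkosky (2019). Aviv et al. (2021) exploit the slow motion of this average to tolerate delays. Our envelope is related in spirit to the use of a subsample to bound importance scores for spanning trees (Karger et al., 1995) and matrices (Cohen et al., 2015).

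## 2 Model and Reduction

Throughout, $n\ge2$ and $f:2^{[n]}\to[0,1]$ is submodular with minimum $f^\star$. Write $f(i\mid B)=f(B\cup\{i\})-f(B)$. The algorithm knows a continuous, strictly increasing function $\rho:[-1,1]\to(-1,1)$ with $\rho(0)=0$. It may query $(A,B)$ when $|A\triangle B|\le1$, and it receives a fresh sign of mean $\rho(f(A)-f(B))$. Define

$$R_{n,T}(\rho)=\inf\ \sup_f\ \mathbb E[f(\widehat S)-f^\star].$$

The infimum is over adaptive randomized algorithms that make at most $T$ queries almost surely and output $\widehat S$. Computation is not charged.

The constants $c,C>0$ are absolute unless subscripted, and they may change between occurrences. A tilde hides powers of $\log(enT)$.

**Symmetrization.** With probability $1/2$, swap the two sets and negate the answer. This turns a query with gap $\theta$ into a sign of mean $\Gamma(\theta)$. Our algorithm uses only such signs. Let $\psi=\Gamma^{-1}$.

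**Lovász extension.** For $v\in\mathbb R^n$ and $u\in\mathbb R$, put

$$\theta_i(v;u)=f\bigl(i\mid\{j\ne i:v_j>u\}\bigr).$$

By submodularity, this is nondecreasing in $u$ and nonincreasing in $v$. It does not depend on $v_i$.

If $v$ has distinct coordinates, the greedy vector $g_i(v)=\theta_i(v;v_i)$ is a subgradient at $v$ of the convex Lovász extension $\widehat f:\mathbb R^n\to\mathbb R$. It satisfies $\sum_{i\in S}g_i(v)\le f(S)-f(\varnothing)$, with equality for $S=[n]$ (Bach, 2013). Taking $S=\{i:g_i(v)>0\}$ gives

$$\sum_i g_i(v)^+\le1,\qquad \sum_i g_i(v)^-\le1. \tag{3}$$

In particular, $\widehat f$ is 2-Lipschitz in $\ell_\infty$. Rounding $x\in[0,1]^n$ at a uniform threshold gives a set of expected value $\widehat f(x)$.

**Smoothing.** Let $U$ have independent coordinates with distribution function $\sigma(u)=(1+e^{-u})^{-1}$. For $\lambda>0$, set

$$F(x)=\mathbb E\widehat f(x+\lambda U),\qquad \bar g(x)=\mathbb E g(x+\lambda U).$$

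Then $F$ is convex and $\bar g(x)$ is a subgradient of $F$ at $x$. Since $\mathbb P(|U_i|>u)\le2e^{-u}$,

$$|F-\widehat f|\le2\lambda\,\mathbb E\|U\|_\infty\le2\lambda(1+\log 2n). \tag{4}$$

**From gradient estimates to optimization.** Starting at $z_1=\mathbf 1/2$, iterate

$$x_t=\frac1t\sum_{j\le t}z_j,\qquad z_{t+1}=\operatorname{Proj}_{[0,1]^n}(z_t-\eta\widehat g_t), \tag{5}$$

where $\widehat g_t$ estimates $\bar g(x_t)$. Let $\mathcal H_t$ be the history just before $\widehat g_t$ is drawn. Suppose that, for all $t\le K$,

$$\mathbb E\|\widehat g_t\|_2^2\le M,\qquad \mathbb E\bigl\|\mathbb E[\widehat g_t\mid\mathcal H_t]-\bar g(x_t)\bigr\|_1\le \xi. \tag{6}$$

With $\eta=\sqrt{n/(MK)}$, Lemma 11 gives

$$\mathbb E[\widehat f(x_K)-f^\star]\le\sqrt{nM/K}+\xi+4\lambda(1+\log2n). \tag{7}$$

## 3 An Upper Bound for Every Transfer Function

**Theorem 1 (Upper bound).** *For every $\rho$, $n\ge2$ and $T\ge1$,*

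$$R_{n,T}(\rho)\le C\log^{7/2}(enT)\;W_n\bigl(\sqrt{n/T}\bigr).$$

**Pilot chains.** Fix a center $x^\circ\in\mathbb R^n$ and an integer $r\ge1$. Let $V^1,\dots,V^r,\widetilde V^1,\dots,\widetilde V^r$ be vectors whose coordinates are all independent with distribution function $\sigma^{1/r}$. The maximum of $r$ such coordinates is logistic. Define the low and high pilots

$$v^k=x^\circ+\lambda(V^k-\mathbf 1),\qquad \widetilde v^k=x^\circ-\lambda(\widetilde V^k-\mathbf 1).$$

Their *envelope* is

$$H_i(u)=\max\Bigl\{\tfrac1n,\ \max_k\theta_i(v^k;u),\ \max_k\bigl(-\theta_i(\widetilde v^k;u)\bigr)\Bigr\}. \tag{8}$$

**Lemma 2 (Envelope).** *Let $x$ be a random vector with $\|x-x^\circ\|_\infty\le\lambda$, possibly depending on the pilots. Let $w=x+\lambda U$, where $U$ is independent of the pair consisting of $x$ and the pilots. Then*

$$\mathbb P\bigl(|g_i(w)|>H_i(w_i)\bigr)\le2e\,2^{-r}\quad(i\in[n]),\qquad \mathbb E\sum_iH_i(w_i)\le1+2e^2r^2.$$

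The marginal $g_i(w)$ depends on the positions of all elements, while its bound $H_i(w_i)$ uses only the position of element $i$. For logarithmic $r$, this costs only a polylogarithmic factor over Equation (3). Each function inside Equation (8) is monotone in $u$, so binary search learns $H_i$ within a factor of four (Lemma 13).

**The algorithm.** Fix $s\in(0,1]$ and a sufficiently large absolute constant $C_0$. Set

$$\omega=W_n(s),\quad L=\log(en/s),\quad \lambda=L\omega,\quad r=\lceil C_0L\rceil,\quad K=\lceil n/s^2\rceil. \tag{9}$$

If $L^2\omega>1/4$, return $\varnothing$. Otherwise fix the refresh times $t_1=1$ and $t_{j+1}=\lfloor(1+\lambda)t_j\rfloor+1$. Run $K$ steps of Equation (5), forming $\widehat g_t$ as follows.

1. If $t$ is a refresh time, draw new pilots centered at $x_t$. Learn approximations $\widehat H_i:\mathbb R\to[1/n,1]$ to their envelope.
2. Draw $w=x_t+\lambda U$ with fresh $U$, and put $p_i=\widehat H_i(w_i)$.
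3. Select each $i$ independently with probability $p_i$. For a selected $i$, compute the estimate $Z_i$ of $g_i(w)$ from Lemma 12, with clipping level $p_i$, and set $\widehat g_{t,i}=Z_i/p_i$. Set the other coordinates to zero.

Finally, round $x_K$ at a uniform threshold.

**Error and comparison count.** The number $p_i$ is both a sampling probability and a likely bound on the marginal. Given this bound, the scalar estimator has bias $O(p_i\omega)$ and second moment $O(Lp_i^2\omega^2/s^2)$. Lemma 2 gives $\mathbb E\sum_ip_i=O(L^2)$. A step therefore uses $O(L^3)$ comparisons in expectation, and Equation (7) gives error $O(L^2\omega)$.

There are only $O(1/\omega)$ refreshes, and together they cost less than the bound for the steps. Appendix C proves these statements and enforces the fixed budget.

## 4 Joint Minimax Rates

We measure information on the arcsine scale, so that the lower bound remains uniform when responses are almost deterministic. Put

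$$\Phi(t)=\arcsin\rho(t)-\arcsin\rho(-t).$$

This function increases on $[0,1]$ from zero to a value below $\pi$. With $D_\rho=2(1-\|\rho\|_\infty^2)^{-1/2}$,

$$\Phi(b)-\Phi(a)\le D_\rho[\Gamma(b)-\Gamma(a)]\qquad(0\le a\le b\le1). \tag{10}$$

**Lemma 3 (Lower bound at one scale).** *For every integer $1\le m\le n/2$ and all $0\le a<b\le1/m$,*

$$R_{n,T}(\rho)\ge\frac{m(b-a)}{4+4[\Phi(b)-\Phi(a)]\sqrt{2T/m}}.$$

The hard function has $m$ independent pairs of elements. Each pair is solved only by distinguishing gap $a$ from gap $b$. With $m\asymp n$, the relevant gaps can be as large as $1/n$, however small the target error is. This is why an infinite slope at zero gives only a limited improvement.

**Assumption 4 (Monotonicity across scales).** There is $c_0>0$ such that, for all $0\le a\le b\le1$ and $0<\tau\le1$,

$$\Gamma(b)-\Gamma(a)\ge c_0[\Gamma(\tau b)-\Gamma(\tau a)].$$

**Theorem 5 (Joint rate).** *Under Assumption 4, for all $n\ge2$ and $T\ge1$,*

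$$R_{n,T}(\rho)=\widetilde\Theta_\rho\bigl(W_n(\sqrt{n/T})\bigr).$$

*In particular, if $\rho(t)=\gamma\operatorname{sgn}(t)|t|^q$ with $0<\gamma<1$ and $0<q\le1$, then*

$$R_{n,T}(\rho)=\widetilde\Theta_{\gamma,q}\bigl(\min\{1,\,n^{1/2+q}/\sqrt T\}\bigr).$$

For $q\ge1$, Anonymous (2026) proves the rate $\min\{1,n^{1+1/(2q)}T^{-1/(2q)}\}$. The two results together cover all positive exponents.

Without Assumption 4, the maximum in Equation (2) may occur at a gap much larger than $1/n$. That gap is then the relevant one for a smaller ground set, which leads to a statement with no assumptions.

**Theorem 6 (Arbitrary transfer functions).** *For every $\rho$ and all integers $n\ge2$ and $k\ge1$,*

$$c_\rho W_n(k^{-1/2})\le\max_{2\le n'\le n}R_{n',\,n'k}(\rho)\le C\log^{7/2}(enk)\,W_n(k^{-1/2}).$$

Appendix D proves the results of this section.

## 5 The Fastest Transfer Functions

**Theorem 7 (The best possible rate).** *For every $\rho$, $n\ge2$ and $T\ge1$,*

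$$R_{n,T}(\rho)\ge c\min\{1,\sqrt{n/T}\},\qquad R_{n,T}(\rho_{\log})\le C\log^{11/2}(enT)\sqrt{n/T}.$$

*A fixed transfer function cannot avoid all logarithmic loss. For each $\rho$, there are infinitely many $n$ such that $R_{n,T}(\rho)\ge c\min\{1,\sqrt{n/T}\log n\}$ for all $T$.*

Theorem 6 also identifies every transfer function that achieves a given speedup.

**Theorem 8 (Weber's law and faster rates).** *Fix $0\le q\le1$. For every $\rho$, the following are equivalent:*

- *(i) $R_{n,T}(\rho)=\widetilde O_\rho(n^{1/2+q}/\sqrt T)$ for all $n\ge2$ and $T\ge1$.*
- *(ii) There is $C_\rho<\infty$ such that, for all $0\le a<b\le1$,*

$$\Gamma(b)-\Gamma(a)\ge\frac{b^{\,q}}{C_\rho\log^{C_\rho}\!\bigl(e/(b-a)\bigr)}\cdot\frac{b-a}{b}.$$

For $q=0$, condition (ii) says that the signal change is at least the relative change in the gap, up to logarithms. The response range must be shared almost evenly among all scales. A sigmoid has only one scale, and steepening it at ties saturates it at large gaps.

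**Proposition 9 (Tuned sigmoids).** *Let $\rho_\beta(t)=\tanh(\beta t/2)$. Then*

$$\inf_{\beta>0}R_{n,T}(\rho_\beta)\ge c\min\left\{1,\frac{n^{3/2}}{\sqrt T\log(eT)}\right\}.$$

The proofs are in Appendix E.

## 6 Discussion

A bounded submodular function has few large marginals along any chain, so it is enough to know marginals to a fixed relative accuracy. The best transfer functions supply that accuracy at every scale. With them, a nearly linear number of noisy local bits suffices for minimization.

Our bounds leave polylogarithmic gaps, and the algorithm needs to know $\rho$. Outside Assumption 4, we determine the error only after maximizing over smaller ground sets. This classifies the rates in Theorem 8, but does not give each individual $R_{n,T}(\rho)$.

## A Auxiliary Facts

### A.1 The Weber modulus

**Lemma 10.** *The quantity $W_n(s)$ is nondecreasing in $n$ and $s$, and equals one for $s\ge\Gamma(1/n)$. For $s>0$ and $s'\ge0$,*

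$$W_n(s')\le(1+s'/s)W_n(s),\qquad W_n(s)\ge\tfrac12\min\{1,s/\Gamma(1/n)\}\ge\tfrac12\min\{1,s\}. \tag{11}$$

*Proof.* Monotonicity and the bound $W_n\le1$ follow from the definition. The pair $(0,1/n)$ has ratio one.

Suppose $\Gamma(b)-\Gamma(a)\le s'$. Cut $[a,b]$ into $\lfloor s'/s\rfloor+1$ intervals on which $\Gamma$ increases by at most $s$. Each has length at most $\max\{b,1/n\}W_n(s)$. Summing proves the first inequality. Taking $s'=\Gamma(1/n)<1$ proves the others. ∎

### A.2 Descent at the running average

**Lemma 11.** *Under Equation (6), the iteration in Equation (5) with $\eta=\sqrt{n/(MK)}$ satisfies Equation (7).*

*Proof.* Let $x^\star$ be the indicator of a minimizer, and put $x_0=x_1$. Since $(t-1)(x_t-x_{t-1})=z_t-x_t$, convexity gives

$$F(x_t)-F(x^\star)+(t-1)[F(x_t)-F(x_{t-1})]\le\langle\bar g(x_t),z_t-x^\star\rangle.$$

The left sides sum to $K[F(x_K)-F(x^\star)]$. The vector $z_t$ is $\mathcal H_t$-measurable and $\|z_t-x^\star\|_\infty\le1$. Replacing $\bar g(x_t)$ by $\widehat g_t$ therefore changes the expectation of each right side by at most $\xi$.

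Nonexpansiveness of the projection gives

$$\sum_{t\le K}\langle\widehat g_t,z_t-x^\star\rangle\le\frac n{8\eta}+\frac\eta2\sum_{t\le K}\|\widehat g_t\|_2^2.$$

The right side has expectation at most $\sqrt{nMK}$. Divide by $K$ and apply Equation (4) at $x_K$ and $x^\star$. ∎

### A.3 Estimating a marginal of known scale

**Lemma 12.** *Let $s,\omega,L$ be as in Equation (9), and let $p\in[1/n,1]$. From signs of mean $\Gamma(\theta)$, one can form an estimate $Z$ with expected cost at most $CL$ such that, for all $\theta\in[-1,1]$,*

$$\mathbb EZ^2\le CLp^2\omega^2/s^2,\qquad |\mathbb EZ-\theta|\le4p\omega+2\cdot\mathbf 1\{|\theta|>p\}.$$

*Proof.* Let $\Psi(y)=\psi(\operatorname{Proj}_{[-\Gamma(p),\Gamma(p)]}y)$. Apply Equation (2) separately on each side of zero, and then Equation (11). This gives

$$|\Psi(y)-\Psi(y')|\le2pW_n(|y-y'|)\le2p\omega(1+|y-y'|/s). \tag{12}$$

Let $J=\lceil\log_2s^{-2}\rceil$, so that $s^{-2}\le2^J\le2s^{-2}$. Let $Y_\ell$ be the mean of the first $2^\ell$ signs, with $Y_{-1}=0$. For $0\le\ell\le J$, choose level $\ell$ with probability $2^{-\ell-1}$, draw $2^\ell$ signs, and return

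$$Z=2^{\ell+1}[\Psi(Y_\ell)-\Psi(Y_{\ell-1})].$$

With the remaining probability, return zero. The expected cost is $(J+1)/2\le CL$.

We have $\mathbb E(Y_\ell-Y_{\ell-1})^2\le2^{-\ell}$. Equation (12) therefore yields

$$\mathbb EZ^2\le\sum_{\ell=0}^J2^{\ell+1}\cdot8p^2\omega^2(1+2^{-\ell}s^{-2})\le48(J+1)p^2\omega^2/s^2.$$

By telescoping, $\mathbb EZ=\mathbb E\Psi(Y_J)\in[-1,1]$, so the bias is always at most two. If $|\theta|\le p$, then $\Psi(\Gamma(\theta))=\theta$. Since $\mathbb E|Y_J-\Gamma(\theta)|\le s$, Equation (12) then bounds the bias by $4p\omega$. ∎

## B The Envelope

### B.1 Proof of Lemma 2

The logistic density satisfies $|(\log\sigma')'|=|1-2\sigma|\le1$. Hence

$$\sigma'(u+d)\le e^{|d|}\sigma'(u). \tag{13}$$

**Coverage.** Put $w^\circ=x^\circ+\lambda U$ and $w^-=w^\circ-\lambda\mathbf 1$. Since $w\ge w^-$, we have $g_i(w)\le\theta_i(w^-;w_i)$. Thus $g_i(w)>H_i(w_i)$ implies that $w_i$ belongs to

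$$\mathcal B=\Bigl\{u:\ \theta_i(w^-;u)>\max_k\theta_i(v^k;u)\Bigr\}.$$

This set is determined by the pilots and $(U_j)_{j\ne i}$. Condition on these variables and on $x$. By Equation (13), the conditional density of $w_i$ is at most $e$ times that of $w_i^\circ$. Therefore

$$\mathbb P(w_i\in\mathcal B)\le e\,\mathbb P(w_i^\circ\in\mathcal B).$$

The right side no longer involves $x$, and $w_i^\circ$ is independent of $\mathcal B$. It suffices to bound $\mathbb P(u\in\mathcal B)$ for fixed $u$.

The vector $w^-$ is independent of the pilots. It has the law of the coordinatewise maximum of $r$ further independent low pilots $v^{r+1},\dots,v^{2r}$, and we realize it in this way. Monotonicity gives $\theta_i(w^-;u)\le\theta_i(v^k;u)$ for every $k>r$. Hence $u\in\mathcal B$ implies

$$\min_{k>r}\theta_i(v^k;u)>\max_{k\le r}\theta_i(v^k;u).$$

These $2r$ numbers are exchangeable, and at most one set of $r$ indices can lie strictly above its complement. The event thus has probability at most $\binom{2r}{r}^{-1}\le2^{-r}$. We conclude that $\mathbb P(g_i(w)>H_i(w_i))\le e2^{-r}$.

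For the other sign, use $w\le w^\circ+\lambda\mathbf 1$. By symmetry of the logistic law, this upper bound is distributed as the coordinatewise minimum of $r$ independent high pilots. The same argument, applied to $-\theta_i$, gives $\mathbb P(-g_i(w)>H_i(w_i))\le e2^{-r}$.

**Total mass.** Let $\varphi_i$ be the density of $v_i^k$. Since $(\sigma^{1/r})'\ge\sigma'/r$,

$$\varphi_i(u)\ge\frac1{r\lambda}\,\sigma'\!\left(\frac{u-x_i^\circ}{\lambda}+1\right).$$

By Equation (13), the density of $w_i$ given $x$ and the pilots is at most $e^2r\varphi_i$. The function $\theta_i(v^k;\cdot)$ is independent of $v_i^k$, so

$$\mathbb E\,\theta_i(v^k;w_i)^+\le e^2r\,\mathbb E\!\int\theta_i(v^k;u)^+\varphi_i(u)\,du=e^2r\,\mathbb E\,g_i(v^k)^+.$$

By Equation (3), the sum over $i$ is at most $e^2r$. In the same way, $\sum_i\mathbb E\,\theta_i(\widetilde v^k;w_i)^-\le e^2r$. Bound the maximum in Equation (8) by the sum of the positive parts of its $2r+1$ entries. The total is at most $1+2e^2r^2$. ∎

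### B.2 Learning the envelope

**Lemma 13.** *Use the parameters in Equation (9), and suppose $\omega\le1/4$. Given the pilots, at most $Cnr^2L^2\omega^2/s^2$ comparisons produce functions $\widehat H_i:\mathbb R\to[1/n,1]$. Except with probability $\delta\le CnrL^2e^{-r}$, they satisfy $H_i\le\widehat H_i\le4H_i$ everywhere and for all $i$.*

*Proof.* For $\tau\in[1/n,1]$, let $d=\Gamma(\tau)-\Gamma(\tau/2)$. The pair $(\tau/2,\tau)$ and Equation (11) give $1/2\le W_n(d)\le\omega(1+d/s)$. Hence $d\ge s/(4\omega)$.

To test a gap at threshold $\tau$, average $\lceil128r\omega^2/s^2\rceil$ signs. Answer *high* if the average exceeds $[\Gamma(\tau)+\Gamma(\tau/2)]/2$, and *low* otherwise. Call an answer wrong if it is high for a gap at most $\tau/2$, or low for a gap at least $\tau$. By Hoeffding's inequality, a wrong answer has probability at most $e^{-r}$. Since $\omega\ge s/2$, a test costs at most $Cr\omega^2/s^2$ comparisons.

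Fix $i$, a low pilot $v^k$, and a threshold $\tau\in\{2^j/n:1\le2^j\le n\}$. The function $\theta_i(v^k;\cdot)$ is nondecreasing and is constant on each of $n$ known intervals. Its value on each interval is the gap of a 1-local query.

Add a virtual low answer before the first interval and a virtual high answer after the last. Binary search finds a low answer immediately followed by a high answer, using at most $\lceil\log_2(n+1)\rceil$ tests. Let $I$ be the union of the intervals from that high answer onward. If no answer is wrong, monotonicity shows that the function exceeds $\tau/2$ on $I$ and is below $\tau$ outside $I$. Treat $-\theta_i(\widetilde v^k;\cdot)$ in the same way, with the order of the intervals reversed.

Let $\widehat H_i(u)$ be the largest value of $\min\{1,2\tau\}$ over all searches for element $i$ whose set $I$ contains $u$. If there is none, put $\widehat H_i(u)=1/n$.

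Suppose no answer is wrong. Membership $u\in I$ implies $2\tau<4H_i(u)$, which proves the upper bound. If $H_i(u)>1/n$, take the largest threshold $\tau\le H_i(u)$ and a pilot attaining $H_i(u)$. The corresponding set $I$ contains $u$, and $\min\{1,2\tau\}\ge H_i(u)$. This proves the lower bound.

There are at most $CnrL^2$ tests. This gives the cost, and a union bound gives $\delta$. ∎

## C Proof of the Upper Bound

### C.1 Expected cost and error

**Proposition 14.** *For every $s\in(0,1]$, the algorithm of Section 3, with the step size of Lemma 11, has expected cost at most $C_1nL^3/s^2$ and expected suboptimality at most $CL^2W_n(s)$. The constant $C_1\ge1$ is absolute.*

*Proof.* The claim is immediate if $L^2\omega>1/4$. Otherwise $\omega\le\lambda\le1/4$. Choose $C_0$ in Equation (9) so large that $n(\delta+2e\,2^{-r})\le s$, with $\delta$ from Lemma 13.

For $t_j\le t<t_{j+1}$,

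$$\|x_t-x_{t_j}\|_\infty\le(t-t_j)/t\le\lambda.$$

The refresh times are deterministic. We may therefore apply Lemma 2 with $x=x_t$ and $x^\circ=x_{t_j}$, conditionally on the history before the $j$th pilots are drawn. Combining it with Lemma 13 and the bound $p_i\le1$ gives, at every step,

$$\mathbb E\sum_ip_i\le4(1+2e^2r^2)+n\delta\le CL^2,\qquad \sum_i\mathbb P(|g_i(w)|>p_i)\le s. \tag{14}$$

Now condition on $w$ and on $\mathcal H_t$, which includes the current pilots and the functions $\widehat H_i$. By Lemma 12, coordinate $i$ has expected cost at most $CLp_i$. Its second moment is $\mathbb EZ_i^2/p_i\le CLp_i\omega^2/s^2$. Its mean differs from $g_i(w)$ by at most $4p_i\omega+2\cdot\mathbf 1\{|g_i(w)|>p_i\}$.

Sum over $i$ and use Equation (14). Since $\mathbb E[g(w)\mid\mathcal H_t]=\bar g(x_t)$ and $s\le2\omega$, Equation (6) holds with

$$M=CL^3\omega^2/s^2,\qquad \xi=CL^2\omega.$$

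With $K\ge n/s^2$ and $\lambda=L\omega$, each term of Equation (7) is at most $CL^2\omega$.

The steps have total expected cost at most $CKL^3\le CnL^3/s^2$. The number of refreshes is at most $1+\log K/\log(1+\lambda)\le C/\omega$. By Lemma 13, their total cost is at most $CnL^4\omega/s^2\le CnL^2/s^2$. ∎

### C.2 Enforcing the budget

*Proof of Theorem 1.* We use the restart method of Anonymous (2026, Proposition 11) and track the constants. Put $L_T=\log(enT)$ and $\omega_T=W_n(\sqrt{n/T})$.

Given $0<u\le T$, set $s=(C_1nL_T^3/u)^{1/2}$. If $s>1$, return $\varnothing$, noting that $W_n(s)=1$. Otherwise apply Proposition 14, in which $L\le L_T$. In both cases the expected cost is at most $u$. By Equation (11), the expected suboptimality is at most

$$CL_T^2W_n(s)\le CL_T^{7/2}\sqrt{T/u}\;\omega_T.$$

Let $k=\lceil\log_2T\rceil+1$. For $j=1,\dots,k$, make an independent run with $u=T2^{-j-2}$, and interrupt it before it exceeds $T2^{-j}$ comparisons. The total cost is at most $T$. Return the output of the completed run with smallest index, or $\varnothing$ if none completes.

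By Markov's inequality, each run is interrupted with probability at most $1/4$. By independence, the expected suboptimality is at most

$$\sum_{j=1}^k4^{1-j}\cdot CL_T^{7/2}\,2^{(j+2)/2}\omega_T+4^{-k}.$$

The series converges, and $4^{-k}\le1/T\le2\omega_T$ by Equation (11). ∎

## D Lower Bounds and Joint Rates

### D.1 Proof of Lemma 3

Write $d=b-a$ and $\kappa=\Phi(b)-\Phi(a)$. First suppose that $\kappa\le\sqrt{m/(2T)}$. We apply Assouad's method to $m$ copies of the following pair of functions from Anonymous (2026):

| | empty set | either singleton | both elements |
|---|---|---|---|
| $h_0$ | $0$ | $b$ | $d$ |
| $h_1$ | $d$ | $b$ | $0$ |

They are submodular because $2b\ge d$. For $y\in\{0,1\}^m$, let

$$f_y(S)=\sum_{j=1}^mh_{y_j}\bigl(S\cap\{2j-1,2j\}\bigr).$$

This function is submodular, takes values in $[0,1]$, and has minimum zero. Decode $\widehat y_j=1$ if the output contains both elements of pair $j$, and $\widehat y_j=0$ otherwise. Each wrong bit adds at least $d$ to the suboptimality.

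Only queries that change an element of pair $j$ have a response law depending on $y_j$. Let $N_j$ count them, so that $\sum_jN_j\le T$. For such a query, flipping $y_j$ exchanges the gaps $a$ and $b$, or the gaps $-a$ and $-b$. The two response means can thus be written as $\sin(\alpha\pm\zeta)$, with $|\alpha|<\pi/2$ and $|\zeta|\le\kappa/2$.

The average of the two means is $\sin\alpha\cos\zeta$. The KL divergence from either response law to the averaged law is at most the corresponding $\chi^2$ divergence, which equals

$$\frac{\cos^2\alpha\,\sin^2\zeta}{1-\sin^2\alpha\,\cos^2\zeta}\le\sin^2\zeta\le\frac{\kappa^2}4.$$

Let $P_y$ be the law of the transcript, including the algorithm's random seed. Let $Q_{y,j}$ be its law when queries on pair $j$ are answered by the averaged law instead. The chain rule gives

$$\mathrm{KL}(P_y\|Q_{y,j})\le\kappa^2\,\mathbb E_yN_j/4.$$

The law $Q_{y,j}$ does not depend on $y_j$, so under it bit $j$ is wrong with probability $1/2$ on average over $y$. By Pinsker's and Jensen's inequalities, the true error probability, averaged over $y$ and $j$, is at least

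$$\frac12-\sqrt{\frac{\kappa^2T}{8m}}\ge\frac14.$$

Hence $R_{n,T}(\rho)\ge md/4$.

For general $\kappa$, cut $[a,b]$ into $N=\lceil\kappa\sqrt{2T/m}\rceil$ intervals with equal increments of $\Phi$. The longest has length at least $d/N$. Applying the first case to it proves the lemma. ∎

### D.2 Proof of Theorem 5

The upper bound is Theorem 1. For the lower bound, let $(a,b)$ attain $W_n(s)$ at $s=\sqrt{n/T}$. Put $b_+=\max\{b,1/n\}$, $\tau=1/(nb_+)\le1$, and $m=\lfloor n/2\rfloor\ge n/3$. Then

$$\tau b\le1/m,\qquad m(\tau b-\tau a)\ge W_n(s)/3.$$

Assumption 4 and Equation (10) give $\Phi(\tau b)-\Phi(\tau a)\le D_\rho s/c_0$. Lemma 3, applied to $[\tau a,\tau b]$, yields

$$R_{n,T}(\rho)\ge\frac{W_n(s)}{12(1+\sqrt6D_\rho/c_0)}.$$

To evaluate the modulus, suppose that $\Gamma'$ is nonincreasing and $t\Gamma'(t)$ is nondecreasing on $(0,1]$. For any $0\le a\le b\le1$,

$$\Gamma(b)-\Gamma(a)\ge\Gamma'(b_+)(b-a)\ge\frac{\Gamma'(1/n)}n\cdot\frac{b-a}{b_+}.$$

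Together with Equation (11), this gives

$$\tfrac12\min\{1,\,s/\Gamma(1/n)\}\le W_n(s)\le\min\{1,\,ns/\Gamma'(1/n)\}. \tag{15}$$

For $\Gamma(t)=\gamma t^q$ with $0<q\le1$, both monotonicity conditions hold, and Assumption 4 holds with $c_0=1$. Equation (15) gives $W_n(s)\asymp_{\gamma,q}\min\{1,n^qs\}$, which is the stated rate. ∎

### D.3 Proof of Theorem 6

The upper bound follows from Theorem 1, because $W_{n'}\le W_n$ for $n'\le n$.

For the lower bound, let $(a,b)$ attain $W_n(k^{-1/2})$. Put $b_+=\max\{b,1/n\}$ and $m=\max\{1,\lfloor1/(2b_+)\rfloor\}$. Then $2m\le n$, $b\le1/m$, and $m\ge1/(4b_+)$. Apply Lemma 3 on $2m$ elements with budget $2mk$. By Equation (10),

$$R_{2m,\,2mk}(\rho)\ge\frac{m(b-a)}{4+8D_\rho}\ge\frac{W_n(k^{-1/2})}{16+32D_\rho}.\qquad∎$$

## E The Best Rate and Its Characterization

*Proof of Theorem 7.* Apply Lemma 3 with $m=\lfloor n/2\rfloor$ and $[a,b]=[0,1/m]$. Since $\Phi\le\pi$,

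$$R_{n,T}(\rho)\ge\bigl(4+4\pi\sqrt{6T/n}\bigr)^{-1}.$$

For $\rho_{\log}$, put $z=\log(e^2/t)\ge2$. Then $\Gamma'(t)=1/(tz^2)$ is nonincreasing, because $(tz^2)'=z^2-2z\ge0$. Also $t\Gamma'(t)=z^{-2}$ is increasing. Equation (15) gives $W_n(s)\le s\log^2(e^2n)$, and Theorem 1 proves the upper bound.

Finally, fix $\rho$. The increments $\Phi(2^{-j})-\Phi(2^{-j-1})$ are summable, so the $j$th is at most $1/j$ for infinitely many $j$. For each such $j$, take $m=2^j$, $n=2m$ and $[a,b]=[2^{-j-1},2^{-j}]$. Lemma 3 gives

$$R_{n,T}(\rho)\ge\bigl(8+16j^{-1}\sqrt{T/n}\bigr)^{-1}.$$

Since $j\asymp\log n$, this is the last claim. ∎

*Proof of Theorem 8.* Assume (ii). We may suppose that $s=\sqrt{n/T}\le1$. Let $(a,b)$ attain $W_n(s)$, and put $b_+=\max\{b,1/n\}$. By Equation (11), $b-a\ge s/(2n)$, so $\log(e/(b-a))\le C\log(enT)$. Since $0\le q\le1$,

$$b^{q-1}(b-a)\ge b_+^{q-1}(b-a)=b_+^qW_n(s)\ge n^{-q}W_n(s).$$

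Condition (ii) now gives $W_n(s)=\widetilde O_\rho(n^qs)$, and Theorem 1 gives (i).

Conversely, assume (i). By Theorem 6, there are constants $A,\ell\ge1$, depending on $\rho$, such that for all $n\ge2$ and $k\ge1$,

$$W_n(k^{-1/2})\le An^qk^{-1/2}\log^\ell(enk).$$

Given $0\le a<b\le1$, set

$$n=\lceil2/b\rceil,\qquad y=(b-a)/b,\qquad k=\bigl\lceil A'n^{2q}y^{-2}\log^{2\ell}(en/y)\bigr\rceil.$$

For $A'\ge1$ we have $\log(enk)\le C_\ell(1+\log A')\log(en/y)$. A sufficiently large $A'$, depending only on $A$ and $\ell$, therefore makes $W_n(k^{-1/2})<y$.

Because $b\ge1/n$, the pair $(a,b)$ has ratio exactly $y$ in Equation (2). It must then violate the constraint there, so $\Gamma(b)-\Gamma(a)>k^{-1/2}$. Substituting $n\le3/b$ and $n/y\le3/(b-a)$ gives (ii). ∎

*Proof of Proposition 9.* For $\rho_\beta$ and $t\ge0$,

$$\Phi'(t)=\beta/\cosh(\beta t/2)\le\min\{\beta,\,2\beta e^{-\beta t/2}\}.$$

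If $\beta\ge2\log(eT)$, take $m=1$ and $[a,b]=[1/2,1]$. Then $\Phi(b)-\Phi(a)\le4e^{-\beta/4}\le4/\sqrt T$, and Lemma 3 gives $R_{n,T}(\rho_\beta)\ge c$.

Otherwise take $m=\lfloor n/2\rfloor$ and $[a,b]=[0,1/m]$. Then $\Phi(b)-\Phi(a)\le2\log(eT)/m$, and Lemma 3 gives

$$R_{n,T}(\rho_\beta)\ge\bigl(4+8\sqrt{2T}\,m^{-3/2}\log(eT)\bigr)^{-1}.$$

Since $m\ge n/3$, both cases imply the stated bound. ∎
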